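# Resampling from the past when there are few modes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We analyse two ways of reusing past samples when the available MCMC kernels have at most $k$ slow modes. The first is importance-resampling MCMC along the partial posteriors of a Bayesian model, started from the prior, with the chains run one after another. Suppose that $K$ observations from a fixed finite alphabet are drawn from the model, and that each resampled point is moved long enough to relax inside its mode. Then $O(kK/\varepsilon^2)$ resampled points per level give the posterior and the marginal likelihood with mean error $\varepsilon$. Nothing is assumed about the weights of the modes or the barriers between them. The general form of our condition is also necessary, up to polynomial factors, for this sampler to be accurate at every level. The second is resampling from a chain's own past. For a lazy reversible chain on binary strings that has at most $k$ slow modes whenever a prefix is fixed, we compute the law of the resampling step to small total variation error, for an arbitrary past. This gives a kernel that satisfies detailed balance exactly and has spectral gap at least of order $1/k$ once every mode has been visited. Its cost per step is polynomial in $k$, the dimension, the relaxation time within modes and $\log(1/\min\pi)$.

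**AMS subject classifications:** Primary 60J22, 65C05, 65C40; secondary 62F15.

**Keywords and phrases:** Adaptive MCMC, Importance resampling, Sequential Monte Carlo, Multimodal distributions, Higher-order spectral gap.

## 1. Introduction

An MCMC sampler for a multimodal posterior often equilibrates quickly inside a mode and almost never leaves it. Atchadé [1] examined two remedies based on stored samples. In the first, a chain resamples from its own path, and he found that this slows it down. In the second, *importance-resampling MCMC* (IR-MCMC), each chain in a ladder resamples from the path of an easier chain. Its kernels do not preserve the target, and this inflates the variance ([1, 2]). Two questions remain. When does resampling overcome multimodality in polynomial time? And can a useful kernel built from the past satisfy detailed balance?

On the first question there are now finite-sample bounds for sequential Monte Carlo with multimodal targets ([10, 16, 19, 21]). They control the mass of each mode along the ladder, either by assumption or through the special form of the target. The difficulty is real. A mode that is exponentially light at one level is missing from the sample, however heavy it becomes later. The same lack of *persistence* defeats parallel tempering ([22]). Other results start from additional information, such as exact samples from the target ([13, 15]) or a point in each mode together with a mass condition around it ([17]).

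We show that in Bayesian inference no condition on masses is needed, provided the ladder adds observations and the data come from the model. It is enough that the kernel for each partial posterior has few slow modes and is run until it relaxes within them. Modes may split, merge or vanish as data arrive. The error, averaged over the data, is then of order $\sqrt{kK/N}$ with $N$ resampled points per level. Theorem 2.1 proves this on general state spaces under a one-step covering condition, and shows that the condition is essentially necessary. The algorithm is a variant of IR-MCMC that contains the resample-move method of [6, 9]. To our knowledge the guarantee is new.

We then apply the same theorem to the second question, treating the coordinates of the state as observations. For lazy reversible chains on binary strings with few slow modes under every fixed prefix, we can evaluate an approximation to the law of a chain that has *not* mixed (Theorem 3.1). The resampling step of [1] can therefore be given a Metropolis correction. The resulting kernel is exactly reversible, and the entire past is a small set for it (Theorem 3.2). The stored points need not be typical, and the time spent in each mode is irrelevant. A different way to reweight discovered modes is tested numerically in [20].

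Several ideas are borrowed. The one-step estimate is a form of the soft covering lemma and its converse ([11, 12, 23]). That conditioning does not increase relative entropy on average was used for approximate filtering in [4]. The link between a higher-order spectral gap and a single resampling step from exact samples is due to [15]. Computing a probability through successive conditionals goes back to [5, 14], and the local stationarity of slowly mixing chains is studied in [18].

Section 2 treats auxiliary chains and Section 3 a chain's own past. The proofs are in Section 5. For a finite signed measure $m$, we write $[m]_+$ for the mass of its positive part and $\|m\|=([m]_++[-m]_+)/2$.

## 2. Importance resampling along the data

### 2.1. The algorithm

The parameter $x$ lies in a standard Borel space $\mathcal X$ and has a prior $\pi_0$ that we can sample. The observations $y_1,\dots,y_K$ lie in a standard Borel space with a $\sigma$-finite measure $\lambda$. Let $\omega_l(x)$ be the density of $y_l$ given $x$ and the earlier observations, so that

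$$\int\omega_l(x)\,\lambda(dy_l)=1.\tag{1}$$

Every object with index $l$ may depend, jointly measurably, on $y_1,\dots,y_l$. We omit this dependence from the notation. Let $\pi_l$ be the posterior given the first $l$ observations and $Z_l$ their marginal density. Let $P_l$ and $T_l$ be Markov kernels that leave $\pi_l$ invariant. Fix $\theta\in[0,1)$ and $N\ge1$.

**Algorithm 2.1.** *Set $\hat\pi_0=\pi_0$ and $\hat Z_0=1$. For $l=1,\dots,K$:*

(i) *Draw $X_1\sim\hat\pi_{l-1}$. For $i=2,\dots,N$, draw $X_i$ from $P_{l-1}(X_{i-1},\cdot)$ with probability $\theta$, and afresh from $\hat\pi_{l-1}$ otherwise.*

(ii) *Set*
$$\hat Z_l=\frac{\hat Z_{l-1}}N\sum_{i=1}^N\omega_l(X_i),\qquad \hat\pi_l=\frac{\sum_i\omega_l(X_i)T_l(X_i,\cdot)}{\sum_i\omega_l(X_i)}.$$

*If all the weights vanish, set $\hat Z_j=0$ and $\hat\pi_j=\pi_0$ for $j\ge l$.*

To draw from $\hat\pi_l$, one resamples from the previous chain and applies $T_l$, as in IR-MCMC. Unlike in [1], each chain is completed before the next one starts.

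### 2.2. Theoretical results

Put $L_l(x,\cdot)=\omega_l(x)T_l(x,\cdot)$, $\Gamma_l=Z_l\pi_l$ and $\hat\Gamma_l=\hat Z_l\hat\pi_l$. Then

$$\Gamma_0=\pi_0,\qquad\Gamma_l=\Gamma_{l-1}L_l,\qquad\Gamma_lP_l=\Gamma_l.\tag{2}$$

Theorem 2.1 uses only (1) and (2). It therefore holds for arbitrary Markov kernels $T_l$, if $Z_l$ and $\pi_l$ are defined by (2).

Write $\mathbb E$ for expectation over the simulation with the data fixed. Write $\bar{\mathbb E}$ when the data are also drawn from their density $Z_K$. We measure the error by

$$\Delta_l=\int\mathbb E\|\hat\Gamma_l-\Gamma_l\|\,d\lambda^{\otimes l}.$$

Both $|\hat Z_l-Z_l|$ and $Z_l\|\hat\pi_l-\pi_l\|$ are at most $2\|\hat\Gamma_l-\Gamma_l\|$. Hence

$$\bar{\mathbb E}\|\hat\pi_l-\pi_l\|\le2\Delta_l,\qquad\bar{\mathbb E}\,|\hat Z_l/Z_l-1|\le2\Delta_l.\tag{3}$$

The first bound concerns the law of a new draw *given* the stored samples, which can thus be reused indefinitely.

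**Assumption (A):** *We are given a constant $C$ and finite measures $e_1,\dots,e_K$ on $\mathcal X$, called envelopes, such that $\int e_l(\mathcal X)\,\lambda(dy_l)\le C$ for all $l$ and all $y_1,\dots,y_{l-1}$.*

The *defect* of $e_l$ is the average mass that it fails to cover:

$$\delta_l=\iint[L_l(x,\cdot)-e_l]_+\,\Gamma_{l-1}(dx)\,d\lambda^{\otimes l}.$$

For example, suppose that the observations are binary and each $T_l(x,\cdot)$ is a mixture of the same $k$ local equilibria. The sum of these equilibria is an envelope with $C=2k$ and $\delta_l=0$, whatever their weights under $\pi_l$.

The envelope $C\pi_{l-1}L_l$ is always available. We denote its defect by $\delta_l^*(C)$.

**Theorem 2.1.** *Let $\kappa=1+(1+\log N)/\log(1/\theta)$, with $\kappa=1$ if $\theta=0$.*

1. *Under (A),*
$$\Delta_K\le\sum_{l=1}^K\delta_l+\sqrt{\frac{\kappa KC}{2N}}.\tag{4}$$
2. *For every $l$ and every $C>0$,*
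$$\Delta_l\ge\delta_l^*(C)-\frac NC.\tag{5}$$

*Proof.* See Section 5.1. □

Fix $\theta$ and consider a family of models in which $K$ is polynomial in the size of the problem. By (4) and (5), the following are equivalent, where "polynomial" refers to the size and $1/\varepsilon$:

- a polynomial $N$ achieves $\max_l\Delta_l\le\varepsilon$;
- a polynomial $C$ achieves $\max_l\delta_l^*(C)\le\varepsilon$.

The second statement examines each level separately, starting from the exact posterior. So the interaction between levels creates no further obstruction.

Envelopes can be obtained from the spectrum. Fix $\gamma\in(0,1)$. We say that a $\pi$-reversible kernel *has at most $k$ slow modes* if its spectral subspace in $L^2(\pi)$ for $\{z:|z|>1-\gamma\}$ has dimension at most $k$. The slow eigenvalues may be arbitrarily close to $1$, or equal to it.

**Corollary 2.2.** *In the setting of Section 2.1, let $\lambda$ be counting measure on $A$ points, let $P_l$ be $\pi_l$-reversible, and take $T_l=P_l^{s+\tau}$ for integers $s,\tau\ge0$. For $b\ge0$ put*

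$$\eta_l=\bar{\mathbb E}\Big(\mathbf 1\{P_l\text{ has more than $k$ slow modes}\}+\int[P_l^s(x,\cdot)-e^b\pi_l]_+\,\pi_l(dx)\Big).$$

*Then*

$$\Delta_K\le\sum_{l=1}^K\eta_l+2Ke^{b/2-\gamma\tau}+\sqrt{\frac{\kappa AkK}{2N}}.$$

*In particular, suppose that $\mathcal X$ is finite, every $\pi_l$ is at least $e^{-b}$ on its support, and every $P_l$ has at most $k$ slow modes. With $\theta=0$ and $s=0$, we have $\Delta_K\le\varepsilon$ as soon as*

$$N\ge\frac{2AkK}{\varepsilon^2},\qquad\tau\ge\frac1\gamma\Big(\frac b2+\log\frac{4K}\varepsilon\Big).$$

*Proof.* See Section 5.2. □

The corollary also says what a hard inference problem must look like. Take a finite model with an easily sampled prior, computable likelihoods, and polynomial $A$, $K$ and $b$. If its posterior cannot be approximately sampled in polynomial time for typical data, then no efficient reversible kernels can have polynomial $k$ and $1/\gamma$ at all sample sizes. A few deep modes cannot cause such hardness.

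**Remark 2.1.** The last term of (4) has the right order when $\theta=0$. Take the uniform prior on $k$ points, uninformative data and $T_l=I$, so that $C=k$ and $\delta_l=0$. The algorithm is then the Wright–Fisher model. As $N\to\infty$, each $\sqrt N(\hat\pi_K(x)-1/k)$ converges to a centred Gaussian with variance $K(k-1)/k^2$. Fatou's lemma gives $\liminf_N\sqrt N\Delta_K\ge0.39\sqrt{K(k-1)}$.

### 2.3. A toy example

The choice of ladder matters. Let $x=(m,s_1,\dots,s_K)$, where $m$ is a fair bit and the $s_l$ are independent Bernoulli$(0.3)$ variables. If $m=0$, the observations are fair coins. If $m=1$, then $y_l$ is $s_l$ flipped with probability $0.1$. Let $T_l$ redraw $(s_1,\dots,s_K)$ from its posterior given $m$ and never change $m$. There are two modes, and (4) with $\theta=0$ gives $\Delta_K\le\sqrt{2K/N}$.

Now raise the full likelihood to a power instead. When $m=1$, the observations are independent Bernoulli$(0.34)$ variables. Each contributes the following factor to the odds of $m=1$.

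| Power | $y_l=0$ | $y_l=1$ | Mean logarithm |
|---|---|---|---|
| $1/2$ | $2.4/\sqrt5$ | $1.6/\sqrt5$ | $-0.067$ |
| $1$ | $1.32$ | $0.68$ | $+0.052$ |

The true mode dominates the posterior, yet it is exponentially light halfway along this ladder. With high probability, a polynomial sample from that level does not contain it.

**Remark 2.2.** A single Gaussian observation can be turned into a ladder of the right kind. Suppose that $y\sim N(F(x),I_p)$ with $|F|\le D$. Simulate $y_l=y+\sqrt K(\zeta_l-\bar\zeta)$, where the $\zeta_l$ are independent standard Gaussian vectors with average $\bar\zeta$. Given $x$, the $y_l$ are independent $N(F(x),KI_p)$ and their average is $y$. Thus $\pi_K$ is the posterior, and $\pi_l$ uses the power $l/K$ of the likelihood of a *noisier* datum. Gaussian concentration gives $\int\sup_x\omega_l(x)\,dy_l\le\mathbb Ee^{D|\zeta_1|/\sqrt K}\le e^{3/2}$ when $K\ge pD^2$. So envelopes of mass $k$ for the $T_l$ give (A) with $C=e^{3/2}k$.

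## 3. Resampling from the past with detailed balance

Let $\mathcal X\subseteq\{0,1\}^d$ and $\pi\propto h$, where $h>0$ can be evaluated. Let $P$ be $\pi$-reversible with $P(x,x)\ge1/2$. A *cell* of depth $l$ is a nonempty set of the form $\{x\in\mathcal X:x_1=y_1,\dots,x_l=y_l\}$. The cell of depth $0$ is $\mathcal X$. For a cell $B$, the kernel $P_B$ makes a move of $P$ and cancels it if it leaves $B$. It is reversible for $\pi(\cdot\mid B)$.

**Assumption (B):** *For every cell $B$, the kernel $P_B$ has at most $k$ slow modes.*

We assume that $k$, $\gamma$ and a number $b\ge\log(1+1/\min\pi)$ are known. Given $\varepsilon\in(0,1)$, choose integers

$$\tau=\lceil3b/\gamma\rceil,\qquad N=\lceil4d(k+1)/\varepsilon^2\rceil,\qquad t\ge4b^2(d\tau/\varepsilon)^4.\tag{6}$$

### 3.1. The law of the resampling step

Let $\nu$ be any distribution that we can sample, and put $\mu=\nu P^t$. If $\nu$ is the empirical measure of the past, then $\mu$ is the law of the resampling step of [1] with $T=P^t$.

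**Algorithm 3.1.** *Given $y\in\{0,1\}^d$, draw $N$ independent points from $\mu$. For $l=1,\dots,d$:*

(i) *Let $f_l$ be the fraction of the points whose $l$-th coordinate is $y_l$. If $f_l=0$, return $0$.*

(ii) *Resample $N$ points independently from those that match. Move each by $P_B^\tau$, where $B$ is the cell of $y_1,\dots,y_l$.*

*Return $q_\xi(y)=f_1\cdots f_d$, where $\xi$ denotes the random numbers used.*

We use the same $\xi$ for every $y$. The points examined at stage $l$ then depend only on $\xi$ and $y_1,\dots,y_{l-1}$, and the two possible values of $f_l$ sum to one. Hence $q_\xi$ is a probability distribution on $\mathcal X$. One run evaluates it exactly. One run also samples from it exactly, if each $y_l$ is chosen with probability $f_l$ using separate random numbers. A run takes at most $N(t+d\tau)$ steps of $P$.

**Theorem 3.1.** *Under (B) and (6), for every initial distribution $\nu$,*

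$$\mathbb E\|q_\xi-\nu P^t\|\le\varepsilon.$$

*Proof.* See Section 5.3. □

**Remark 3.1.** This gives a rigorous way to compare two starting distributions. Build $q$ and $q'$ from $\nu$ and $\nu'$, and average $(1-q'/q)_+$ over $\lceil\varepsilon^{-2}\rceil$ draws from $q$. The result estimates $\|\nu P^t-\nu'P^t\|$ with mean absolute error at most $3\varepsilon$. For general chains, convergence diagnostics are computationally hard ([3]).

**Remark 3.2.** Under the decisional Diffie–Hellman assumption, no efficient algorithm can achieve Theorem 3.1 if (B) is required only for $B=\mathcal X$. Let $g$ generate a group of prime order $p$, and let $\mathcal X$ be generated by $v_1=(g,g^{a})$ and $v_2=(g^{a'},g^{a''})$. The lazy walk with steps $v_i^{\pm2^j}$, $0\le j\le\log_2p$, has relaxation time polynomial in $\log p$, by the diameter bound of [7]. Its limiting probabilities are $1/p$ if $a''\equiv aa'\pmod p$ and $1/p^2$ otherwise. Evaluating an accurate $q$ at one of its own samples would distinguish the two cases.

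### 3.2. The corrected algorithm

Let $z_1,\dots,z_n$ be any sequence of states. Take $\varepsilon=10^{-4}/(k+1)$ in (6) and fix $\alpha\in(0,1)$. We first thin the past. For a list $\mathcal L$ of states, the novelty of $z$ is

$$D(z)=\Big[P^t(z,\cdot)-\sum_{z'\in\mathcal L}P^t(z',\cdot)\Big]_+.$$

Section 5.4 shows how to estimate $D(z)$ within $1/32$, with failure probability at most $\alpha/n$, using $O(\log(2n/\alpha))$ runs of Algorithm 3.1.

**Algorithm 3.2.** *Start from $\mathcal L=\{z_1\}$. For $j=2,\dots,n$, add $z_j$ to $\mathcal L$ if its estimated novelty exceeds $3/32$. Stop if $|\mathcal L|=16(k+1)$. Let $\nu$ be uniform on the final list. One step of the kernel $R$ is as follows.*

(i) *Make $t$ steps of $P$, reaching a state $u$.*

(ii) *Draw a fresh $\xi$ and then $u'\sim q_\xi$. Move to $u'$ with probability*
$$\min\Big\{1,\frac{h(u')q_\xi(u)}{h(u)q_\xi(u')}\Big\}.$$

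(iii) *Make $t$ more steps of $P$.*

Let $\mathcal V$ be the set of states $x$ such that $P^t(x,\cdot)$ is within total variation distance $1/8$ of some mixture of $P^t(z_1,\cdot),\dots,P^t(z_n,\cdot)$. This set contains the whole past. We say that *the past has visited every mode* if $\mathcal V=\mathcal X$. Repeated visits do not affect $\mathcal V$.

**Theorem 3.2.**

1. *For every list $\mathcal L$, the kernel $R$ is $\pi$-reversible, whether or not (B) holds.*
2. *Assume (B) and put $\beta=1/(512(k+1))$. With probability at least $1-\alpha$ over the thinning, there is a probability measure $\rho$ such that*
$$R(x,\cdot)\ge\beta\rho\qquad\text{for all }x\in\mathcal V.\tag{7}$$
3. *If (7) holds and the past has visited every mode, then $\|R^j(x,\cdot)-\pi\|\le(1-\beta)^j$ for all $x$ and $j$. The spectral gap of $R$ is at least $\beta$, and the asymptotic variance of any $f$ is at most $1024(k+1)\operatorname{Var}_\pi(f)$.*

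*Proof.* See Section 5.4. □

With the smallest $t$ allowed by (6), the cost of a step of $R$ is polynomial in $d$, $k$, $b$ and $1/\gamma$. It does not depend on $n$ or on the spectral gap of $P$.

### 3.3. Illustrative example: mixtures of spin systems

Identify bits with spins $\pm1$, and let $\pi=\sum_{i\le k}w_i\pi^{i}$. Each $\pi^i(x)\propto\exp(\frac12\langle x,J_ix\rangle+\langle a_i,x\rangle)$ is an Ising model with $0\preceq J_i\preceq(1-c)I$. Let $P$ be the lazy random-scan Gibbs sampler for $\pi$. By [8], the corresponding sampler for $\pi^i$ has spectral gap at least $\gamma=c/(2d)$, for every field $a_i$.

We count the slow modes as in [15]. The conductance of an edge $\{x,x'\}$ is proportional to $\pi(x)\pi(x')/(\pi(x)+\pi(x'))$, which is superadditive in $\pi$. If $\pi^i(f)=0$ for all $i$, the Dirichlet forms therefore satisfy

$$\mathcal E_\pi(f)\ge\sum_iw_i\mathcal E_{\pi^i}(f)\ge\gamma\pi(f^2).$$

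By the min-max principle, $P$ has at most $k$ slow modes. Fixing spins changes the weights and fields and replaces each $J_i$ by a principal submatrix, so (B) holds. Noisy readings of single spins change only the weights and fields, so Corollary 2.2 applies with $\pi$ as the prior. Neither algorithm needs to know the decomposition.

## 4. Conclusion

For data drawn from a Bayesian model, the cost of importance resampling along the data is governed by the number of slow modes and the relaxation time within them. Their weights and the barriers between them do not enter. Under (B), the same estimate lets a chain resample from its own past in exact detailed balance, which is the property asked for at the end of [1].

The results have limits. Theorem 2.1 averages over data from the model. If the actual data law has density at most $H$ with respect to the model, the bounds (3) are multiplied by $H$, and we claim nothing for arbitrary data. The number of modes must be controlled at all levels. Theorem 3.2 does not discover unvisited modes, and the exponents in (6) are too large for practical use.

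## 5. Proofs

### 5.1. Proof of Theorem 2.1

Since the spaces are standard Borel, the minima of kernels and the Radon–Nikodym derivatives below have jointly measurable versions.

Condition on all the coins that choose between the two kinds of move in step (i) of Algorithm 2.1. They are independent of the data and the states. At stage $l$ they split $1,\dots,N$ into *tours*, each of which begins with a fresh draw from $\hat\pi_{l-1}$. Let $s(i)$ be the first index of the tour containing $i$, and $\kappa_l$ the length of the longest tour. Put

$$\bar P=\frac1N\sum_{i=1}^NP_{l-1}^{\,i-s(i)}.$$

This kernel preserves $\Gamma_{l-1}$ and does not depend on $y_l$. Let $\mathcal F$ be the $\sigma$-algebra of the earlier stages. Given $\mathcal F$, the tours are independent, and

$$\mathbb E\Big[\frac{\hat Z_{l-1}}N\sum_i\varphi(X_i)\Bigm|\mathcal F\Big]=\hat\Gamma_{l-1}\bar P\varphi\qquad(\varphi\ge0).\tag{8}$$

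By induction, $\mathbb E\hat\Gamma_l=\Gamma_l$. By (1), $\int Z_l\,d\lambda^{\otimes l}=1$.

*Proof of part 1.* We first discard the mass outside the envelopes. Let $L_l'(x,\cdot)=L_l(x,\cdot)\wedge e_l$. Define random measures $\hat G_l\le\hat\Gamma_l$ by $\hat G_0=\pi_0$ and

$$\hat G_l=\frac{\hat Z_{l-1}}N\sum_{i=1}^Nu(X_{s(i)})\,L'_l(X_i,\cdot),\qquad u=\frac{d\hat G_{l-1}}{d\hat\Gamma_{l-1}}\in[0,1].$$

Then $\mathbb E[\hat G_l\mid\mathcal F]=\hat G_{l-1}\bar PL_l'$. The means $G_l=\mathbb E\hat G_l$ satisfy $G_l=G_{l-1}\bar PL_l'$. Since $G_{l-1}\bar P\le\Gamma_{l-1}$, the mass lost at stage $l$, integrated over the data, is at most $\delta_l$. Thus

$$m:=\int G_K(\mathcal X)\,d\lambda^{\otimes K}\ge1-\sum_l\delta_l.\tag{9}$$

Next we bound the growth of relative entropy. Let $\psi(v,w)=v\log(v/w)-v+w$, with the usual conventions at zero, so that $0\le\psi(v,w)\le(v-w)^2/w$. For finite measures $G,G'$ with densities $g,g'$, put $\mathcal H(G\mid G')=\int\psi(g,g')$. This divergence does not increase under a sub-Markov kernel. To see this, add a cemetery state, apply the data processing inequality, and drop the nonnegative cemetery term.

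Fix the data and a density of $L'_l(x,\cdot)$ with respect to $e_l$ that takes values in $[0,1]$. Let $\hat g$, $\bar g=\mathbb E[\hat g\mid\mathcal F]$ and $g=\mathbb E\hat g$ be the resulting densities of $\hat G_l$, $\hat G_{l-1}\bar PL_l'$ and $G_l$ at a fixed point. Given $\mathcal F$, the variable $\hat g$ is a sum of independent contributions from the tours, each lying in $[0,\kappa_l\hat Z_{l-1}/N]$. Hence $\operatorname{Var}(\hat g\mid\mathcal F)\le\kappa_l\hat Z_{l-1}\bar g/N$, and

$$\mathbb E[\psi(\hat g,g)\mid\mathcal F]=\psi(\bar g,g)+\mathbb E[\psi(\hat g,\bar g)\mid\mathcal F]\le\psi(\bar g,g)+\frac{\kappa_l\hat Z_{l-1}}N.$$

Take expectations and integrate against $e_l$ and then $\lambda(dy_l)$. By (1), the kernel

$$x\longmapsto\lambda(dy_l)\,(\bar PL_l')(x,dx')$$

is sub-Markov. Data processing and (A) therefore give

$$\int\mathbb E\,\mathcal H(\hat G_l\mid G_l)\,\lambda(dy_l)\le\mathbb E\,\mathcal H(\hat G_{l-1}\mid G_{l-1})+\frac{\kappa_lCZ_{l-1}}N.$$

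Integrating over the remaining observations and summing over $l$ yields

$$\int\mathbb E\,\mathcal H(\hat G_K\mid G_K)\,d\lambda^{\otimes K}\le\frac CN\sum_l\kappa_l.\tag{10}$$

The left side of (10) is the relative entropy between two measures on the product of the simulation, data and parameter spaces. Both have mass $m\le1$. Pinsker's inequality gives

$$\int\mathbb E\|\hat G_K-G_K\|\,d\lambda^{\otimes K}\le\Big(\frac C{2N}\sum_l\kappa_l\Big)^{1/2}.$$

The positive measures $\hat\Gamma_K-\hat G_K$ and $\Gamma_K-G_K$ each have integrated mean mass $1-m$. Together they add at most $1-m$ to the error, which is bounded by (9).

Finally, we average over the coins. If $\theta=0$, then $\kappa_l=1$. Otherwise $\Pr(\kappa_l>j)\le N\theta^j$, so

$$\mathbb E\kappa_l\le1+\int_0^\infty\min(1,N\theta^v)\,dv=\kappa.$$

Jensen's inequality gives (4). □

*Proof of part 2.* Put $a=\hat Z_{l-1}/N$ and $\bar L=\pi_{l-1}L_l$. Then $\hat\Gamma_l=a\sum_iL_l(X_i,\cdot)$ and $\Gamma_l=Z_{l-1}\bar L$. Let

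$$U=a\sum_i[L_l(X_i,\cdot)-C\bar L]_+.$$

By (8), $\int\mathbb EU\,d\lambda^{\otimes l}=\delta_l^*(C)$. For nonnegative numbers, $\sum_i(v_i-w)_+\le(\sum_iv_i-w)_+$. So if $aC\ge Z_{l-1}$,

$$U\le\sum_i[aL_l(X_i,\cdot)-\Gamma_l]_+\le[\hat\Gamma_l-\Gamma_l]_+.$$

If $aC<Z_{l-1}$, then $U\le C^{-1}Z_{l-1}\sum_i\omega_l(X_i)$. The $X_i$ do not depend on $y_l$, so the mean of this bound integrates to $N/C$, by (1). Also $\mathbb E[\hat\Gamma_l-\Gamma_l]_+=\mathbb E\|\hat\Gamma_l-\Gamma_l\|$, because the two measures have the same mean mass. Hence $\delta_l^*(C)\le\Delta_l+N/C$. □

### 5.2. Proof of Corollary 2.2

**Lemma 5.1.** *Let $P$ be $\pi$-reversible with at most $k$ slow modes. There is a measure $\mathsf e$ of mass at most $k$ such that, for all $x$, $s$, $\tau$ and $b$,*

$$[P^{s+\tau}(x,\cdot)-\mathsf e]_+\le[P^s(x,\cdot)-e^b\pi]_++2e^{b/2-\gamma\tau}.$$

*Proof.* Give the slow spectral subspace $V$ the $L^1(\pi)$ norm. By Auerbach's lemma, $V$ has a basis of unit vectors $v_j$ in which every coordinate of any $v\in V$ is at most $|v|_1$ in absolute value. Put $\phi=\sum_j|v_j|$ and $\mathsf e=\phi\pi$. Then $\mathsf e$ has mass at most $k$, and $|v|\le|v|_1\phi$ for $v\in V$.

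Write $P^s(x,\cdot)\wedge e^b\pi=g\pi$. The rest of $P^s(x,\cdot)$ has mass $[P^s(x,\cdot)-e^b\pi]_+$. By reversibility, $(g\pi)P^\tau=(P^\tau g)\pi$. Since $|g|_2\le e^{b/2}$, the spectral theorem gives $P^\tau g=v+r$ with $v\in V$ and

$$|r|_1\le|r|_2\le\eta:=e^{b/2-\gamma\tau}.$$

Then $|v|_1\le1+\eta$, so $v/(1+\eta)\le\phi$. It follows that $P^\tau g-\phi\le|r|+\eta|v|/(1+\eta)$. The integral of the right side is at most $2\eta$. □

To prove the corollary, let $e_l$ be the measure given by the lemma when $P_l$ has at most $k$ slow modes, and let $e_l=0$ otherwise. Then (A) holds with $C=Ak$. Since $\omega_l\le1$,

$$[L_l(x,\cdot)-e_l]_+\le\omega_l(x)[T_l(x,\cdot)-e_l]_+.$$

Moreover $\omega_l(x)\Gamma_{l-1}(dx)=Z_l\pi_l(dx)$. Hence $\delta_l\le\eta_l+2e^{b/2-\gamma\tau}$, and (4) applies. In the finite case, a point mass in the support of $\pi_l$ is dominated by $e^b\pi_l$, so $\eta_l=0$. □

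### 5.3. Proof of Theorem 3.1

Apply Lemma 5.1 to $P_B$ with $s=0$. For $j\ge\tau$, each row of $P_B^j$ exceeds $\mathsf e$ by a mass of at most $2e^{-5b/2}$. There are at most $e^b$ rows, and $e^b\ge2$. Therefore

$$\sum_{y\in B}\max_{x\in B}P_B^j(x,y)\le k+2e^{-3b/2}\le k+1\qquad(j\ge\tau).\tag{11}$$

Let $Q_l$ be the kernel that acts as $P_B$ on each cell $B$ of depth $l$. The next lemma shows that $Q_l$ nearly preserves $\mu$, even when $\mu$ is far from $\pi$.

**Lemma 5.2.** *For every $\nu$, every $t\ge1$ and every $l$, the measure $\mu=\nu P^t$ satisfies*

$$\|\mu Q_l-\mu\|\le\tfrac12\big(2b/\sqrt t\big)^{1/2}.$$

*Proof.* Write $P=(I+P')/2$, where $P'$ is a Markov kernel. Then $P^t$ is a binomial mixture of powers of $P'$. The distance between Bin$(t,1/2)$ and Bin$(t+1,1/2)$ is half the largest atom of the former. Hence

$$\|\mu-\mu P\|\le\frac1{2\sqrt t}.\tag{12}$$

Put $c(x,y)=\pi(x)P(x,y)$ and $f=1+\mu/\pi$. Then $\pi(f)=2$ and $0\le\log f\le b$. By reversibility,

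$$(\mu Q_l-\mu)(y)=\sum_{x\text{ in the cell of }y}c(x,y)\big(f(x)-f(y)\big).$$

So $2\|\mu Q_l-\mu\|\le J$, where $J=\sum_{x,y}c(x,y)|f(x)-f(y)|$. The logarithmic mean of two positive numbers is at most their arithmetic mean. Together with the Cauchy–Schwarz inequality, this gives

$$\begin{aligned}J^2&\le\pi(f)\sum_{x,y}c(x,y)\big(f(x)-f(y)\big)\big(\log f(x)-\log f(y)\big)\\&=4\sum_x(\mu-\mu P)(x)\log f(x)\le4b\,\|\mu-\mu P\|.\end{aligned}$$

Now use (12). □

Algorithm 3.1 is Algorithm 2.1 with $\theta=0$, $K=d$, $\pi_0=\mu$, $\omega_l(x)=\mathbf 1\{x_l=y_l\}$ and $T_l=Q_l^\tau$. The measure $\Gamma_l$ defined by (2) is the restriction of $\mu Q_1^\tau\cdots Q_l^\tau$ to the cell $B$ of $y_1,\dots,y_l$. In particular,

$$\hat Z_d=q_\xi(y),\qquad Z_d=\mu Q_1^\tau\cdots Q_d^\tau(y).$$

Take $e_l(\{x'\})=\max_{x\in B}P_B^\tau(x,x')$, and $e_l=0$ if no state has this prefix. The defects vanish, and (11) gives $C=2(k+1)$. By Theorem 2.1 and (6),

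$$\mathbb E\|q_\xi-\mu Q_1^\tau\cdots Q_d^\tau\|\le\Delta_d\le\sqrt{d(k+1)/N}\le\varepsilon/2.$$

Markov kernels contract total variation. Lemma 5.2 and (6) therefore give

$$\|\mu Q_1^\tau\cdots Q_d^\tau-\mu\|\le\tau\sum_{l=1}^d\|\mu Q_l-\mu\|\le\varepsilon/2.$$

Adding the two bounds proves the theorem. □

### 5.4. Proof of Theorem 3.2

*Reversibility.* For fixed $\xi$, step (ii) of Algorithm 3.2 is an independence Metropolis–Hastings kernel $S_\xi$. For $u\ne u'$,

$$\pi(u)S_\xi(u,u')=\min\{\pi(u)q_\xi(u'),\,\pi(u')q_\xi(u)\}.$$

This is symmetric in $u$ and $u'$. Hence $R=P^t(\mathbb ES_\xi)P^t$ is $\pi$-reversible, which proves part 1.

*Estimating the novelty.* Let the current list have $r<16(k+1)$ points. Build $q$ from the point mass at $z$, and $q'$ from the uniform distribution on the list. By Theorem 3.1,

$$\mathbb E\,\big|[q-rq']_+-D(z)\big|\le(r+1)\varepsilon\le1/512.$$

This error exceeds $1/64$ with probability at most $1/8$. Next, $[q-rq']_+$ is the mean under $q$ of $(1-rq'/q)_+\in[0,1]$. By Chebyshev's inequality, the average of $2^{13}$ draws misses it by more than $1/64$ with probability at most $1/8$. One such estimate is therefore within $1/32$ of $D(z)$ with probability at least $3/4$.

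Take the median of an odd number, at least $8\log(n/\alpha)$, of independent repetitions. By Hoeffding's inequality it fails with probability at most $\alpha/n$. From now on, assume that no estimate fails. This has probability at least $1-\alpha$.

*The thinned list.* Every retained point has novelty greater than $1/16$, so it increases $\sum_y\max_{z\in\mathcal L}P^t(z,y)$ by more than $1/16$. By (11) with $B=\mathcal X$, this sum never exceeds $k+1$. The final size $r$ is thus less than $16(k+1)$, and the whole past is examined.

Every discarded point had novelty at most $1/8$, and the list only grows. With $\mu=\nu P^t$, we get $[P^t(z_j,\cdot)-r\mu]_+\le1/8$ for all $j$. Convexity and the definition of $\mathcal V$ give

$$[P^t(x,\cdot)-r\mu]_+\le1/4\qquad(x\in\mathcal V).\tag{13}$$

*Minorization.* By Theorem 3.1 and Markov's inequality, $\|q_\xi-\mu\|\le1/(8r)$ with probability at least $1/2$. Fix such a $\xi$. By (13),

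$$[P^t(x,\cdot)-rq_\xi]_+\le3/8\qquad(x\in\mathcal V).$$

Let $W=\pi/q_\xi\in(0,\infty]$, and let $w$ be the largest value of $W$ with $q_\xi(W\ge w)\ge1/(8r)$. Then $w<\infty$ and $q_\xi(W>w)<1/(8r)$. For $x\in\mathcal V$,

$$P^t(x,\{W>w\})\le r\,q_\xi(W>w)+3/8\le1/2.$$

From any state with $W\le w$, every proposal in $\{W\ge w\}$ is accepted. Therefore

$$P^tS_\xi(x,\cdot)\ge\tfrac12\,q_\xi(\,\cdot\cap\{W\ge w\}).$$

The right side does not depend on $x$ and has mass at least $1/(16r)$. Averaging over $\xi$ and applying $P^t$ gives a common minorant of mass at least $1/(32r)\ge\beta$. This proves part 2.

If $\mathcal V=\mathcal X$, then (7) is Doeblin's condition, and $R$ contracts total variation by the factor $1-\beta$. Its eigenvalues on centred functions thus have modulus at most $1-\beta$. The spectral formula for the asymptotic variance gives the bound $(2/\beta)\operatorname{Var}_\pi(f)$, which proves part 3. □
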